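# LEARNING TO CONTROL WHEN A GAIN CONTRACTS ONLY ON AVERAGE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The ellipsoid controller of *Learning to Control on the Fly* never estimates the transition matrix. Its cuts stay valid when this matrix changes at every step, provided that one unknown gain $K^*$ satisfies $\|A_t+BK^*\|\le\delta<1$ at all times. We weaken this requirement to an average: on every time interval, the $p$-th powers of these norms average at most $\delta^p$, up to an additive slack. The controller knows $B$, observes the state, and must keep the logarithm of the state norm polynomially bounded.

For $p\ge1$, a deterministic polynomial-time controller handles every $\delta<1$. For $0<p<1$, a randomized controller still handles every $\delta<1$ when the matrices are fixed in advance, but the deterministic margin drops to exactly $2^{1-1/p}$. Assuming that noisy parity is hard, no polynomial-time controller handles any $\delta>0$ when $p<1$, even with one input and no additive noise. The main tool is an unconditional approximation theorem: for each $p<1$, parity on $k$ bits can be approximated in $L^p$ by polynomials of degree $O(k^\alpha)$ with $\alpha<1$.

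## 1 INTRODUCTION

*In the long run men hit only what they aim at.* - Henry David Thoreau

Anonymous (n.d.), called the source paper below, controls an unknown linear system without a model, a training phase or an initial stabilizing policy. It assumes that some gain makes the closed loop a Euclidean contraction. Whenever the gain $K_t$ in use produces $\|x_{t+1}\|\ge\delta\|x_t\|+\epsilon$, where $\epsilon$ bounds the noise, every $K$ with $\|A+BK\|\le\delta$ satisfies
$$x_{t+1}^{\mathrm T}B(K_t-K)x_t\ge0 .$$
This inequality is passed to the ellipsoid method as a cut.

The cut involves only one transition. Hence the volume argument that bounds the number of cuts also applies to an arbitrary sequence $A_t$, as long as one ball of gains contracts at every step.

A controller that knows a good gain $K^*$ needs much less. It can tolerate steps with large amplification, as long as some power mean of the norms $\|A_t+BK^*\|$ is below one. We determine which power means suffice for a controller that has to learn the gain.

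**Related Work:**

Chen & Hazan (2021) show that an exponential start-up cost is unavoidable even for constant $A$. We therefore allow singly exponential transients. Tsiamis et al. (2022) and Zeng et al. (2023) prove sample complexity lower bounds for stabilization. Those obstacles are statistical, whereas our main lower bound concerns systems that can be learned with enough computation. Ahmadi et al. (2026) prove NP-hardness of static output feedback, where the model is known and the form of the controller is prescribed.

The closest control result is due to Minasyan et al. (2021). For time-varying systems, they give an inefficient algorithm that competes with the best state feedback gain, and show that finding that gain offline is NP-hard. This does not restrict controllers that never compute such a gain. Our lower bound covers all polynomial-time controllers, and it concerns stability rather than near-optimal cost. To our knowledge, no such bound was known.

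Perturbations that are small in the mean are classical in robust adaptive control (Ioannou & Sun, 1996). Chen et al. (2022) study perturbations whose energy is a fraction of the state energy. They obtain an efficient margin of order $1/\sqrt n$ for fully actuated systems and ask whether a constant margin can be achieved efficiently. We answer the corresponding question for our perturbation classes, which differ from theirs.

Our reduction builds on the hardness proof of Daniely (2016) for agnostic halfspaces. From it we take the low-degree lift of parity samples and the grouping of samples to reduce label noise. That proof interpolates parity on most of the cube, as do Alman & Williams (2017). For classification, the size of the polynomial on the remaining inputs is irrelevant. In a control loop those values multiply the state, so we must bound their $p$-th moment for $p$ arbitrarily close to one.

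**Major Contributions:**

1) We determine the stability margin, that is, the supremum of the $\delta$ that can be handled, in the model of Section 2.

| Controllers | $0<p<1$ | $p\ge1$ |
|---|---|---|
| Randomized | $1$ | $1$ |
| Deterministic | $2^{1-1/p}$ | $1$ |
| Polynomial-time, randomized or not | $0$, under the Parity Hypothesis | $1$ |

The other five entries are unconditional. The algorithms (Theorem 3.3) are assembled from standard online learning tools. The main results are the lower bounds (Theorems 4.1 and 4.5).

2) We prove that parity has $L^p$ approximate degree $O(k^{\alpha})$, with $\alpha=\alpha(p)<1$, for every $p<1$ (Theorem 4.2). At $p=1$ the degree is $k$. Under the Parity Hypothesis, it follows that improper $\ell_p$ linear regression is hard for every $p<1$ (Corollary 4.4).

## 2 PRELIMINARIES

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. The system is
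$$x_{t+1}=A_tx_t+Bu_t+w_{t+1},\tag{1}$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and $m\le n$. We normalize $\|B\|\le1$, $\|x_0\|\le1$ and $\|w_t\|\le\epsilon$, where $0<\epsilon\le1$. The sequences $A_t$ and $w_t$ are arbitrary, but are fixed before the controller tosses any coins. The numbers $p>0$ and $\delta>0$ are constants.

**Assumption 1:** The controller sees $x_t$ before choosing $u_t$. It knows $B$, $\epsilon$ and two positive integers $R$ and $C$.

**Assumption 2:** There is a gain $K^*$ with $\|K^*\|_F\le R$ such that $h_t=\|A_t+BK^*\|$ satisfies
$$\sum_{t\in I}h_t^p\le\delta^p|I|+C\qquad\text{for every finite time interval } I.\tag{2}$$

We call such an instance *admissible*. Contraction at every step corresponds to $p=\infty$.

One can also read (1) as a time-invariant system with $A=-BK^*$ and a disturbance of norm at most $\epsilon+h_t\|x_t\|$. This $A$ satisfies the contraction assumption of the source paper in its strongest form, so in this reading only the disturbance model has changed.

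**The Goal:** A controller *learns at* $(p,\delta)$ if there is a polynomial $P$ such that, on every admissible instance and for each $t$,
$$\Pr\big(\|x_t\|\le e^{P(n,R,C)}\big)\ge2/3.\tag{3}$$
The input may be any function of the history and the controller's coins. In particular, the controller may probe.

A controller is *efficient* if it spends time polynomial in $n,R,C,T$ on the first $T$ rounds. Here it reads real numbers to any precision it requests and outputs rational inputs.

The *margin* of a class of controllers is the supremum of the $\delta$ at which some member learns, or zero if there is no such $\delta$. The instance $B=0$, $A_t=\delta I$ shows that every margin is at most one.

**Noisy Parity:** For $k\le d$, a $(k,d)$-*source* consists of a random vector $a\in\{0,\pm1\}^d$ with a fixed number of nonzero entries, together with at most $k$ hidden vectors $s_j\in\{0,\pm1\}^d$ such that $\langle s_j,a\rangle\in\{\pm1\}$ always. It emits independent samples $(a,b)$ of one of two kinds.

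- In the *planted* case, $b=\psi\prod_j\langle s_j,a\rangle$, where $\psi$ is an independent sign equal to $-1$ with probability $\eta$.
- In the *null* case, $b$ is an independent fair sign.

A test must identify the case with probability at least $2/3$.

**Parity Hypothesis:** There is a constant $\eta<1/2$ such that, for all constants $c$ and $\alpha<1$, no randomized algorithm given $k$ and $d$ tests all $(k,d)$-sources in time $(d+1)^{ck^\alpha}$.

Each of the following standard conjectures, in decision form and for any one constant noise rate, implies the hypothesis.

- Learning parity with noise in dimension $d$ takes time $2^{d^{1-o(1)}}$. Here $a$ is uniform on $\{\pm1\}^d$, the $s_j$ are coordinate vectors, and $k=d$. The algorithm of Blum et al. (2003) takes time $2^{O(d/\log d)}$.
- The same problem with a $k$-sparse secret, for large constant $k$, takes time $d^{\Omega(k)}$. See Valiant (2015) for algorithms.
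- Polynomial-time tests for planted noisy $k$-XOR, for large constant $k$, need $d^{\Omega(k)}$ clauses. Here $a$ lists the signed indicator vectors of the $k$ literals, and $s_j$ holds the assignment in block $j$. See Daniely (2016) for evidence on random XOR.

Throughout, we use $|x+y|^p\le|x|^p+|y|^p$ for $p\le1$.

## 3 THE PROPOSED ALGORITHMS: LEARNING TO CONTROL ON AVERAGE

### 3.1 The Growth Factor Preliminaries

**The Growth Factors:** Let $\gamma\in(0,1)$ be a small constant depending on $p$ and $\delta$. Define
$$\nu_t=\max\{\|x_t\|,\epsilon/\gamma\},\qquad \lambda_t=\frac{\|x_{t+1}\|}{\nu_t},\qquad g_t(K)=\frac{\|x_{t+1}+B(Kx_t-u_t)\|}{\nu_t}.$$
The controller knows the function $g_t$ once it has seen $x_{t+1}$. Its numerator equals $\|(A_t+BK)x_t+w_{t+1}\|$, which does not depend on $u_t$. Thus $g_t$ is convex and $1$-Lipschitz for $\|\cdot\|_F$, and
$$g_t(K^*)\le h_t+\gamma.\tag{4}$$

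**Lemma 3.1.** *Fix $t$, $p>0$, $\rho\in(0,1)$ and $Z\ge0$. If $\sum_{j=s}^{t-1}\lambda_j^p\le\rho^p(t-s)+Z$ for all $s<t$, then*
$$\|x_t\|\le e^{Z/(p\rho^p)}\max\{\rho^t\|x_0\|,\epsilon/\gamma\}.$$

*Proof.* The case $t=0$ is trivial. Otherwise let $s$ be the last time before $t$ with $\|x_s\|\le\epsilon/\gamma$, or $s=0$ if there is none. Then $\|x_t\|=\nu_s\prod_{j=s}^{t-1}\lambda_j$. Since $z\le\exp((z^p-1)/p)$ for $z\ge0$, taking $z=\lambda_j/\rho$ bounds the product by $\rho^{t-s}e^{Z/(p\rho^p)}$. □

**Replacing a Random Input by One Input:** Let $J(v)=\|v\|^{p-1}v$, with $J(0)=0$. The next lemma follows from the known sharp Hölder bound for $J$ (see Rodomanov & Nesterov, 2020). We include a direct proof.

**Lemma 3.2.** *Let $0<p<1$, and let $v$ be a finitely supported random vector with $\mathbb E J(v)=0$. Then $\|y\|^p\le2^{1-p}\,\mathbb E\|y-v\|^p$ for every $y$.*

*Proof.* It suffices to show, for $y\ne0$ and each fixed $v$, that
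$$\|y\|^p\le2^{1-p}\|y-v\|^p+\langle y/\|y\|,J(v)\rangle .$$
This is clear for $v=0$. Otherwise scale so that $\|v\|=1$. Write $s=\|y\|$, and let $c$ be the cosine of the angle between $y$ and $v$. The right side is $2^{1-p}(s^2+1-2sc)^{p/2}+c$, which is concave in $c$. So only the endpoints need checking. At $c=1$ we use $s^p\le|s-1|^p+1$. At $c=-1$ we use $s^p+1\le2^{1-p}(s+1)^p$. □

### 3.2 The Three Controllers

For $p\ge1$ we use online gradient descent (Zinkevich, 2003). Its subgradient is the normal of the source paper's cut. For $p<1$ we use fixed-share weights (Herbster & Warmuth, 1998) on a $\gamma$-net $\mathcal N$ of the ball $\{\|K\|_F\le R\}$, chosen inside the ball with $|\mathcal N|\le(3R/\gamma)^{mn}$. Set
$$L=C+2R+2,\qquad\kappa=\gamma/L^2,\qquad\beta=\kappa\gamma/4 .$$

> **Alg G** (for $p\ge1$). Start from $K_0=0$. For $t=0,1,\dots$:
>
> 1. Play $u_t=K_tx_t$ and observe $x_{t+1}$.
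> 2. Take $\nabla_t\in\partial g_t(K_t)$. Let $K_{t+1}$ be the projection of $K_t-\gamma\nabla_t$ onto $\{\|K\|_F\le R\}$.
>
> **Alg R and Alg D** (for $p<1$). Start from the uniform distribution $\pi_0$ on $\mathcal N$. For $t=0,1,\dots$:
>
> 1. Alg R draws $K_t\sim\pi_t$ and plays $u_t=K_tx_t$. Alg D plays a minimizer $u_t$ of $\mathbb E_{K\sim\pi_t}\|B(u-Kx_t)\|^{1+p}$.
> 2. Observe $x_{t+1}$ and set $\ell_t(K)=g_t(K)^p$.
> 3. Form the distribution $\tilde\pi\propto\pi_te^{-\kappa\ell_t}$, and set $\pi_{t+1}=(1-\beta)\tilde\pi+\beta/|\mathcal N|$.

### 3.3 The Analysis of the Algorithms

**Theorem 3.3.** *Suppose that Assumptions 1 and 2 hold. In each case below, for small enough $\gamma$, there are $\rho<1$ and a polynomial $P$ such that*
$$\|x_t\|\le e^{P(n,R,C)}\max\{\rho^t\|x_0\|,\epsilon\}.\tag{5}$$

*(a) If $p\ge1$ and $\delta<1$, Alg G satisfies (5) for all $t$. An efficient version of it learns at $(p,\delta)$.*

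*(b) If $p<1$ and $\delta<1$, Alg R satisfies (5) with probability at least $2/3$ for each $t$.*

*(c) If $p<1$ and $\delta<2^{1-1/p}$, Alg D satisfies (5) for all $t$.*

*Proof.* (a) Convexity gives $h\le\delta+(h^p-\delta^p)/(p\delta^{p-1})$. So we may assume $p=1$ after multiplying $C$ by a constant. The update satisfies
$$\|K_{t+1}-K^*\|_F^2\le\|K_t-K^*\|_F^2-2\gamma\big(\lambda_t-g_t(K^*)\big)+\gamma^2.\tag{6}$$
Summing over an interval and using (2) and (4) gives
$$\sum_{t\in I}\lambda_t\le(\delta+2\gamma)|I|+C+2R^2/\gamma .$$
Lemma 3.1 now yields (5).

For the efficient version, use $\epsilon=1$ as the noise bound, so that $\nu_t\ge1$. Skip the update when the computed value of $\lambda_t$ is below $\gamma$, and round all other operations to polynomially many bits. This changes (6) by $O(\gamma^2)$, so the argument still applies. By (5), the states have polynomially many bits before the binary point.

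(b) and (c). By (2) and (4), $0\le\ell_t\le L$ on $\mathcal N$. The net point $K'$ nearest to $K^*$ has $\ell_t(K')\le h_t^p+(2\gamma)^p$. Put $\bar\ell_t=\mathbb E_{K\sim\pi_t}\ell_t(K)$. From $e^{-z}\le1-z+z^2/2$ for $z\ge0$ and $\ln(1-\beta)\ge-2\beta$, we get
$$\ln\pi_{t+1}(K')\ge\ln\pi_t(K')+\kappa\big(\bar\ell_t-\ell_t(K')\big)-\kappa^2L^2/2-2\beta .$$
Since $\beta/|\mathcal N|\le\pi_t(K')\le1$, summation gives
$$\sum_{t\in I}\bar\ell_t\le\big(\delta^p+(2\gamma)^p+\gamma\big)|I|+C+\kappa^{-1}\ln(|\mathcal N|/\beta).\tag{7}$$
The last two terms are polynomially bounded in $n,R,C$.

For Alg R, the variables $\lambda_j^p-\bar\ell_j$ are martingale differences, each conditionally supported in an interval of length $L$. Fix $t$. By the Azuma–Hoeffding inequality, the probability that their sum over $[t-i,t)$ exceeds $\gamma i+Z'$ for some $i\ge1$ is at most
$$\sum_{i\ge1}e^{-2(\gamma i+Z')^2/(iL^2)}\le\frac{L^2}{2\gamma^2}\,e^{-4\gamma Z'/L^2}.$$
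This is at most $1/3$ for a polynomially large $Z'$. Then (7) and Lemma 3.1 prove (b).

For Alg D, let $v=B(u_t-Kx_t)$ with $K\sim\pi_t$. Optimality of $u_t$ gives $B^{\mathrm T}\mathbb EJ(v)=0$. The vector $\mathbb EJ(v)$ also lies in the range of $B$, so it vanishes. Lemma 3.2 with $y=x_{t+1}$ gives $\lambda_t^p\le2^{1-p}\bar\ell_t$. Since $2^{1-p}\delta^p<1$, (7) and Lemma 3.1 prove (c). □

Alg D can choose $u_t$ in the convex hull of the vectors $Kx_t$, $K\in\mathcal N$. Both deterministic controllers then have $\|u_t\|\le R\|x_t\|$, and their cumulative quadratic loss is at most $e^{\mathrm{poly}(n,R,C)}(1+\epsilon^2T)$. So the source paper's conclusion of bounded loss for $\epsilon=O(1/\sqrt T)$ extends to cases (a) and (c).

## 4 THE LOWER BOUNDS: BELOW THE FIRST MOMENT

In this section $0<p<1$. Both hard families have one input and $w_t\equiv0$. Their state is $x=(y,z)\in\mathbb R\times\mathbb R^N$, with $n=N+1$ and $B=(1,0,\dots,0)^{\mathrm T}$.

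### 4.1 No Coins, Less Margin

A deterministic predictor can be contradicted in every round, as in the classical lower bound for prediction with experts (Littlestone & Warmuth, 1994). We carry this out inside the feedback loop while keeping (2) valid on all intervals.

**Theorem 4.1.** *Let $0<p<1$ and $\delta>2^{1-1/p}$. For every deterministic controller and all large $n$, there is an admissible single-input instance with $R=O(\sqrt n)$ and $C=O(n)$ on which $\|x_T\|\ge\exp(e^{\Omega(n)})$ at some time $T$.*

*Proof.* Since $\delta^p>2^{p-1}$, we can choose $\Lambda>1$ and $\theta,\gamma\in(0,1/2)$ with
$$(2\Lambda)^p(1/2+\gamma)+(\theta\Lambda)^p\le\delta^p.\tag{8}$$
Give the controller $R=\lceil\Lambda\sqrt N/\theta\rceil$ and $C=\lceil6\Lambda N\rceil$. Let $e_j$ be the coordinate vectors of $\mathbb R^N$. All coordinate indices are taken modulo $N$.

We first generate a trajectory. Start from $x_0=\frac12(1,\theta e_0)$. When the controller plays $u_t$, let $\sigma_t\in\{\pm1\}$ be its sign, with $\sigma_t=1$ if $u_t=0$. Set
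$$y_{t+1}=u_t+\tfrac12\sigma_t\Lambda^{t+1},\qquad z_{t+1}=\tfrac12\theta\Lambda^{t+1}e_{t+1}.$$
Then $|y_t|\ge\Lambda^t/2$ for all $t$.

For every $s\in\{\pm1\}^N$, this same trajectory solves (1) with
$$K^*=-\big(0,\ (\Lambda/\theta)s^{\mathrm T}\big),\qquad A_t=-BK^*+\frac{\Lambda^{t+1}}{2y_t}\begin{pmatrix}\sigma_t-s_t\\ \theta e_{t+1}\end{pmatrix}B^{\mathrm T}.$$
These matrices satisfy
$$h_t^p\le(2\Lambda)^p\,\mathbf 1\{\sigma_t\ne s_t\}+(\theta\Lambda)^p\le3\Lambda .$$

Let $T=N\lfloor e^{\gamma^2N}\rfloor$, and divide $[0,T)$ into blocks of length $N$. Draw $s$ uniformly. The signs $\sigma_t$ do not depend on $s$, so the number of disagreements in a block is binomial with parameters $N$ and $1/2$. It exceeds $(1/2+\gamma)N$ with probability at most $e^{-2\gamma^2N}$. By a union bound, some $s$ avoids this in every block.

Fix such an $s$, and put $A_t=-BK^*$ for $t\ge T$. By (8), each full block contributes at most $\delta^pN$ to (2). An interval meets at most two blocks partially, and these contribute at most $6\Lambda N$. So the instance is admissible. The controller is deterministic, so on this fixed instance it reproduces the trajectory, and $\|x_T\|\ge\Lambda^T/2$. □

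### 4.2 The Approximation of Parity

Let $\chi(x)=x_1\cdots x_k$ on $\{\pm1\}^k$. A polynomial $Q$ of degree less than $k$ is orthogonal to $\chi$. Hence $\mathbb E|Q-\chi|\ge\mathbb E(\chi-Q)\chi=1$ under the uniform distribution, and $Q$ approximates parity in $L^1$ no better than zero does. We show that this obstruction disappears for every $p<1$.

**Approximators:** A $(k,D,\tau)$-*approximator* is a finitely supported random multilinear polynomial $Q$ in $k$ variables, of degree at most $D$, such that
$$\mathbb E_Q|Q(x)-\chi(x)|^p\le\tau\qquad\text{for every }x\in\{\pm1\}^k .$$
It has *weight* $W\ge1$ if the absolute values of its coefficients always sum to at most $W$.

**Theorem 4.2.** *For every $p\in(0,1)$ there is $\alpha<1$ with the following property. For every $\tau>0$ there is $c$ such that, for all $k$, a $(k,D,\tau)$-approximator of weight $2^D$ exists with $D=\lceil ck^\alpha\rceil$.*

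*Proof.* We first save a small fraction of the degree at exponentially small error, and then compound the saving.

**Step 1: A small saving.** Choose a rational $c_0\in(0,1/2)$ whose binary entropy $H$ is at most $(1-p)/4$. Let $b$ be a positive integer such that $j=c_0b$ is an integer, and define
$$U(z)=(-1)^j\sum_{l=0}^{b-j}\binom{z-j}{l}(-2)^l .$$
By the binomial theorem, $U(z)=(-1)^z$ for integers $j\le z\le b$. For $1\le i\le j$,
$$|U(j-i)|\le2^b\sum_{l=0}^{b-j}\binom{i+l-1}{l}=2^b\binom{b-j+i}{b-j}\le2^b\binom bj\le2^{(1+H)b}.$$

Draw $\sigma$ uniformly from $\{\pm1\}^b$. Let $Q(x)$ be the multilinear form of $\chi(\sigma)U(\mathrm{dist}(x,\sigma))$, where dist is the Hamming distance. This distance is affine in $x$, so $\deg Q\le(1-c_0)b$.

We have $Q(x)=\chi(x)$ unless $\mathrm{dist}(x,\sigma)<j$, an event of probability at most $2^{(H-1)b}$. The error is therefore at most
$$2^{(H-1)b}\big(2\cdot2^{(1+H)b}\big)^p\le2\cdot2^{-(1-p)b/2}=:\tau_b.\tag{9}$$

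**Step 2: Composition.** Let $Q$ be a $(k,D,\tau)$-approximator of weight $W$, with $\tau\le1$. Let $Q_1,\dots,Q_k$ be $(k',D',\tau')$-approximators of weight $W'$ on disjoint blocks of variables, with $2k\tau'\le1$. Take all of them independent. We claim that
$$Q(Q_1,\dots,Q_k)\ \text{ is a }\ (kk',\ DD',\ \tau+8k\tau')\text{-approximator of weight }W(W')^D.\tag{10}$$
The bounds on degree and weight are immediate.

To bound the error, fix the input and let $f\in\{\pm1\}^k$ list the parities of its blocks. Write $Q_i=(1-2\theta_i)f_i$, so that $\mathbb E|\theta_i|^p\le\tau'$. Let $F_i$ be the operator that flips the $i$-th argument of a function. Since $Q$ is affine in each argument,
$$Q(Q_1,\dots,Q_k)=\sum_{S\subseteq[k]}\Big(\prod_{i\in S}\theta_i\Big)\Big(\prod_{i\in S}(F_i-\mathrm{Id})\,Q\Big)(f).$$
The term $S=\emptyset$ is $Q(f)$. In any other term, the second factor is a signed sum of $2^{|S|}$ values of $Q$ on the cube. Each such value has $p$-th absolute moment at most $1+\tau\le2$. By independence, the total error is at most
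$$\tau+2\sum_{S\ne\emptyset}(2\tau')^{|S|}=\tau+2\big((1+2\tau')^k-1\big)\le\tau+8k\tau' .$$

**Step 3: Error reduction.** We use majority of three, in the manner of von Neumann (1956). Let
$$\mathrm{Maj}(y_1,y_2,y_3)=(y_1+y_2+y_3-y_1y_2y_3)/2 .$$
If $f=\pm1$ and $y_i=f(1+r_i)$ for arbitrary real numbers $r_i$, then
$$\mathrm{Maj}(y_1,y_2,y_3)-f=-\tfrac f2\,(r_1r_2+r_1r_3+r_2r_3+r_1r_2r_3).$$
Apply Maj to three independent copies of a $(k,D,\tau)$-approximator of weight $W$, with $\tau\le1$, and reduce using $x_i^2=1$. The result is a
$$(k,\ 3D,\ 4\tau^2)\text{-approximator of weight }2W^3.\tag{11}$$

**Step 4: Recursion.** Fix an integer $l$ with $(1-c_0)^l\le1/6$. Compose the approximator of Step 1 with itself to depth $l$. For large $b$, (10) applies at every level. It gives an approximator $Q^\circ$ on $k_0=b^l$ variables, with degree at most $k_0/6$ and error at most $(9b)^l\tau_b$. By (9), we can fix $b$ so large that $k_0\ge6$ and this error is at most
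$$\tau_0:=(18k_0)^{-2}.$$
Let $W^\circ$ be the weight of $Q^\circ$. All these constants depend only on $p$.

Start from $P_0(x)=x$. To obtain $P_{i+1}$, substitute independent copies of $P_i$ into $Q^\circ$ and then apply Step 3. If $P_i$ has error at most $\tau_0$, then $P_{i+1}$ has error at most
$$4(\tau_0+8k_0\tau_0)^2\le324k_0^2\tau_0^2=\tau_0 .$$
Hence $P_i$ is a $(k_0^i,(k_0/2)^i,\tau_0)$-approximator. Its weight satisfies $W_{i+1}\le2(W^\circ)^3W_i^{k_0/2}$ with $W_0=1$, so $\log W_i=O((k_0/2)^i)$.

Set $\alpha=1-1/\log_2k_0$. Given $k$, take the least $i$ with $k_0^i\ge k$, and fix the surplus variables of $P_i$ to $1$. The degree and the logarithm of the weight are $O(k^\alpha)$. Since $4\tau_0<1$, a number of further applications of (11) depending only on $p$ and $\tau$ brings the error below $\tau$. This changes both bounds by constant factors. □

### 4.3 From Parity to Linear Prediction

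**Lemma 4.3.** *Fix $p\in(0,1)$, $\eta<1/2$ and $\xi>0$, and let $\alpha$ be as in Theorem 4.2. From a constant number of samples of a $(k,d)$-source, one can compute in time $\mathrm{poly}(N)$ a pair $(\phi,\sigma)\in\mathbb Q^N\times\{\pm1\}$, where $N=(d+1)^{O(k^\alpha)}$ and $1/2<\|\phi\|\le1$, such that:*

*(i) in the null case, $\sigma$ is a fair sign independent of $\phi$;*

*(ii) in the planted case, some fixed $v$ with $\|v\|\le R_0:=\lceil2/(1-2\eta)\rceil N^3$ satisfies $\mathbb E|\langle v,\phi\rangle-\sigma|^p\le\xi$.*

*Proof.* Choose an integer $q$, and then $\tau>0$, such that
$$\big(q(1-2\eta)^2\big)^{-p/2}\le\xi/2,\qquad q(1-2\eta)^{-p}\tau\le\xi/2 .$$
Take $D=O(k^\alpha)$ from Theorem 4.2. Draw samples $(a_1,b_1),\dots,(a_q,b_q)$ and a fresh fair sign $\sigma$. Form the concatenation
$$\phi=\mu^{-1}\big(\sigma b_i\,(1,a_i)^{\otimes D}\big)_{i=1}^q,\qquad N=q(d+1)^D .$$
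Here $\mu\le2\sqrt N$ is the power of two that puts $\|\phi\|$ in $(1/2,1]$. It is the same for all draws, because $a$ has a fixed number of nonzero entries.

In the null case, the signs $\sigma b_i$ are fair and jointly independent of $\sigma$ and the $a_i$. This proves (i).

In the planted case, write $X(a)=(\langle s_j,a\rangle)_j$. By averaging, some realization $Q$ of the approximator satisfies
$$\mathbb E_a|Q(X(a))-\chi(X(a))|^p\le\tau .$$
Expanding the linear forms gives $Q(X(a))=\langle v_0,(1,a)^{\otimes D}\rangle$ with $\|v_0\|_1\le(2d)^D\le N^2$. Set
$$v=\frac{\mu}{q(1-2\eta)}(v_0,\dots,v_0).$$
Then $\|v\|\le R_0$. With $X_i=X(a_i)$ and $b_i=\psi_i\chi(X_i)$, we have
$$\sigma\langle v,\phi\rangle-1=\Big(\frac{\sum_i\psi_i}{q(1-2\eta)}-1\Big)+\frac{\sum_ib_i\big(Q(X_i)-\chi(X_i)\big)}{q(1-2\eta)} .$$
The first term has mean zero and variance at most $1/(q(1-2\eta)^2)$. By Jensen's inequality, its $p$-th absolute moment is at most $\xi/2$. The same bound holds for the second term by subadditivity. This proves (ii). □

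For labels in $\{\pm1\}$, one of the two constant predictors $\pm1$ always has $\ell_p$ loss at most $2^{p-1}$. The lemma shows that this guarantee is hard to improve, even when a linear predictor is almost perfect.

**Corollary 4.4.** *Assume the Parity Hypothesis, and fix $p\in(0,1)$ and $\xi,\gamma>0$. Consider distributions of $(\phi,\sigma)\in\mathbb R^N\times\{\pm1\}$ with $\|\phi\|\le1$, for which some $\|v\|\le R$ has $\mathbb E|\langle v,\phi\rangle-\sigma|^p\le\xi$. No $\mathrm{poly}(N,R)$-time learner outputs, with probability $2/3$ on each such distribution, a polynomial-time predictor $f$ of any form with $\mathbb E|f(\phi)-\sigma|^p\le2^{p-1}-\gamma$.*

*Proof.* Run the learner on pairs from Lemma 4.3. Clip its predictions to $[-1,1]$, which cannot increase the loss. In the null case every predictor has loss at least $2^{p-1}$, because $|f-1|^p+|f+1|^p\ge2^p$. Estimating the loss on fresh pairs, and repeating a constant number of times, tests the source in time $\mathrm{poly}(N)=(d+1)^{O(k^\alpha)}$. □

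### 4.4 No Time, No Margin

We now build a plant whose unactuated coordinates display $\phi$ and whose actuated coordinate is pushed in the direction $\sigma$. A controller that cannot predict $\sigma$ cannot cancel the push. Its error then sets the scale of a later push, so the errors compound.

**Theorem 4.5.** *Let $0<p<1$ and $\delta>0$. Suppose that an efficient, possibly randomized, controller learns at $(p,\delta)$, even just on single-input instances with $w_t\equiv0$. Then for every constant $\eta<1/2$, all $(k,d)$-sources can be tested in time $(d+1)^{O(k^\alpha)}$, where $\alpha=\alpha(p)<1$. Hence no such controller exists under the Parity Hypothesis.*

*Proof.* We may assume that $\delta<1$ and that the polynomial $P$ in (3) has positive integer coefficients.

**The Parameters:** Choose, in this order, a dyadic rational $\theta\in(0,1/2]$, a number $\omega\in(0,1)$, an integer $G\ge2$ and a number $\xi>0$ such that
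$$(2\theta)^p\le\frac{\delta^p}4,\qquad\frac{(2/\theta^2)^\omega}{1-\omega}\le1.2,\qquad\big(\theta(G-1)\big)^{-\omega}\le0.2,\qquad(2G)^p\xi\le\frac{\delta^p}4.\tag{12}$$
Apply Lemma 4.3 with this $\xi$. Set
$$R=GR_0,\qquad C=16R^2N,\qquad \bar P=P(N+1,R,C),\qquad T=20\bar P .$$
Let $M$ be the least power of two with $M\ge20T$. All these numbers are polynomially bounded in $N$. By padding $\phi$ with zeros, we may assume that $N$ exceeds any fixed constant.

**The Test:** Draw independent pairs $(\phi_t,\sigma_t)$, $0\le t\le T$, from Lemma 4.3. Draw independent $\zeta_t$ uniformly from $\{0,1/M,\dots,1-1/M\}$. Starting from $y_{-1}=y_0=1/2$, run the controller on
$$x_t=(y_t,\ \theta y_{t-1}\phi_t),\qquad y_{t+1}=u_t+\theta y_{t-1}(G\sigma_t+\theta\zeta_t).\tag{13}$$
If the controller exceeds its time bound, use $u_t=0$ from then on. Answer "planted" exactly when $|y_T|\le3^{\bar P}$.

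The simulation does not use the hidden vectors. All its numbers are rationals of polynomial length, so it takes time $\mathrm{poly}(N)$.

**The Planted Case:** Let $v$ be as in Lemma 4.3, and put
$$K^*=-(0,\ Gv^{\mathrm T}),\qquad r_t=G(\sigma_t-\langle v,\phi_t\rangle)+\theta\zeta_t .$$
Then $\|K^*\|_F\le R$ and $\|x_0\|\le1$. Substitution shows that, whatever the inputs, (13) is the system (1) with $w_t\equiv0$ and
$$A_t=-BK^*+\begin{pmatrix}0&r_t\phi_t^{\mathrm T}/\|\phi_t\|^2\\ \theta\phi_{t+1}&0\end{pmatrix},\qquad t<T .$$
Put $A_t=-BK^*$ for $t\ge T$. These matrices do not depend on the controller's inputs or coins.

For $t<T$ we have
$$h_t\le\max\{2|r_t|,\theta\}\le\bar h_t:=2\theta+2G|\sigma_t-\langle v,\phi_t\rangle| .$$
The variables $\bar h_t^p$ are independent and lie in $[0,4R]$. By (12), each has mean at most $\delta^p/2$. Hoeffding's inequality shows that a given interval $I\subseteq[0,T)$ violates (2) with probability at most
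$$\exp\Big(-\frac{2(\delta^p|I|/2+C)^2}{16R^2|I|}\Big)\le\exp\Big(-\frac{4\delta^pC}{16R^2}\Big)=e^{-4\delta^pN}.$$
There are at most $T^2$ such intervals. So for large $N$, the instance is admissible with probability at least $0.95$. Conditioning on the instance and applying (3), the test answers "planted" with probability at least $0.95\cdot2/3>0.6$.

**The Null Case:** Take an odd $t<T$. Condition on the history up to and including $u_t$, and suppose that $y_{t-1}\ne0$. By Lemma 4.3(i), $\sigma_t$ and $\zeta_t$ are still independent and uniform. For a number $c$ determined by the history,
$$\Gamma_t:=|y_{t+1}/y_{t-1}|=\theta\,|c+G\sigma_t+\theta\zeta_t| .$$
For one of the two values of $\sigma_t$ we have $|c+G\sigma_t|\ge G$, and hence $\Gamma_t\ge\theta(G-1)$. For the other value, $\Gamma_t=\theta^2|\zeta_t-\zeta^*|$ with $\zeta^*$ determined by the history.

Call the round *exceptional* if this other value occurs and $|\zeta_t-\zeta^*|<1/M$. This has probability at most $1/M$. On either side of $\zeta^*$, the $i$-th remaining grid point is at distance at least $i/M$. Therefore, by (12),
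$$\mathbb E\big[\Gamma_t^{-\omega};\ \text{not exceptional}\big]\le0.1+\frac{\theta^{-2\omega}}2\cdot\frac2M\sum_{i=1}^{M/2}\Big(\frac iM\Big)^{-\omega}\le0.1+\frac{(2/\theta^2)^\omega}{2(1-\omega)}\le0.7 .$$

If no odd round is exceptional, then $y_0,y_2,\dots,y_T$ are nonzero and $2|y_T|=\Gamma_1\Gamma_3\cdots\Gamma_{T-1}$. Iterating the conditional bound gives
$$\mathbb E\big[\,|2y_T|^{-\omega};\ \text{no exceptional round}\,\big]\le0.7^{T/2}.$$
By Markov's inequality,
$$\Pr\big(|y_T|\le3^{\bar P}\big)\le\frac TM+\big(2\cdot3^{\bar P}\big)^\omega\,0.7^{10\bar P}\le0.05+2\big(3\cdot0.7^{10}\big)^{\bar P}<\frac14 .$$

The test thus answers "planted" with probability above $0.6$ in the planted case and below $1/4$ in the null case. A constant number of repetitions gives success probability $2/3$. The total time is $\mathrm{poly}(N)=(d+1)^{O(k^\alpha)}$. □

The number of samples in this reduction does not depend on the controller's running time. So even a controller running in time $2^{(nRCT)^{o(1)}}$ would test noisy $k$-XOR, for each fixed $k$, from $d^{O(k^\alpha)}$ clauses in time $2^{d^{o(1)}}$.

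Theorems 3.3, 4.1 and 4.5, together with the upper bound of one from Section 2, give all entries of the table in Section 1. We do not settle the boundary case $\delta=2^{1-1/p}$, or the best exponent $\alpha(p)$ in Theorem 4.2.

## REFERENCES

Amir Ali Ahmadi, Abraar Chaudhry, Ijay Narang, and Yukai Tang. Complexity of output feedback stabilization. *arXiv:2609.20636*, 2026.

Josh Alman and Ryan Williams. Probabilistic rank and matrix rigidity. In *Symposium on Theory of Computing*, 2017.

Anonymous. Learning to control on the fly. Manuscript under double-blind review, n.d.

Avrim Blum, Adam Kalai, and Hal Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. *Journal of the ACM*, 50(4), 2003.

Xinyi Chen and Elad Hazan. Black-box control for linear dynamical systems. In *Conference on Learning Theory*, 2021. arXiv:2007.06650.

Xinyi Chen, Udaya Ghai, Elad Hazan, and Alexandre Megretski. Robust online control with model misspecification. In *Learning for Dynamics and Control*, 2022. arXiv:2107.07732.

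Amit Daniely. Complexity theoretic limitations on learning halfspaces. In *Symposium on Theory of Computing*, 2016. arXiv:1505.05800.

Mark Herbster and Manfred Warmuth. Tracking the best expert. *Machine Learning*, 32(2), 1998.

Petros Ioannou and Jing Sun. *Robust Adaptive Control*. Prentice Hall, 1996.

Nick Littlestone and Manfred Warmuth. The weighted majority algorithm. *Information and Computation*, 108(2), 1994.

Edgar Minasyan, Paula Gradu, Max Simchowitz, and Elad Hazan. Online control of unknown time-varying dynamical systems. In *Advances in Neural Information Processing Systems*, 2021. arXiv:2202.07890.

Anton Rodomanov and Yurii Nesterov. Smoothness parameter of power of Euclidean norm. *Journal of Optimization Theory and Applications*, 185, 2020.

Anastasios Tsiamis, Ingvar Ziemann, Manfred Morari, Nikolai Matni, and George Pappas. Learning to control linear systems can be hard. *arXiv:2205.14035*, 2022.

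Gregory Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *Journal of the ACM*, 62(2), 2015.

John von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies*. Princeton University Press, 1956.

Xiong Zeng, Zexiang Liu, Zhe Du, Necmiye Ozay, and Mario Sznaier. On the hardness of learning to stabilize linear systems. *arXiv:2311.11151*, 2023.

Martin Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *International Conference on Machine Learning*, 2003.
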